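# When does moving the centers increase the resolution of a Gaussian network?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Gaussian networks $\sum_k a_k\exp(-|x-x_k|^2)$ on $\mathbb R^s$, with any number of neurons, whose centers are at mutual distances at least $2/m$. We ask for the largest $\sigma$ such that, as $m\to\infty$, these networks approximate all $L^2$ functions with spectrum in the ball of radius $\sigma m$. For centers fixed in advance, the threshold is $\sigma_*=2\pi(\Delta_s/v_s^2)^{1/s}$, where $\Delta_s$ is the optimal sphere packing density and $v_s$ is the volume of the unit ball. For centers that depend on the target, the threshold $\nu_*$ equals $\sigma_*$ if $s=1$, but is strictly larger if $2\le s\le 8$ or $s=24$. The gain comes from moving the centers an exponentially small distance off a lattice. In every dimension, $\nu_*\le(s+1)^{1/s}\sigma_*$. If $s=2$ and separation is measured in the maximum norm, the two thresholds are exactly $\sqrt\pi$ and $\pi/\sqrt2$.

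## 1 Introduction

By a *Gaussian network* we mean a finite real linear combination of the functions $\exp(-|x-x_k|^2)$ on $\mathbb R^s$. The points $x_k$ are its *centers*. Mhaskar [17] proposed to measure the cost of a network by the number $m$ for which the closest two centers are $2/m$ apart; see also [18]. He proved that, for targets with suitable decay, any polynomial rate in $m$ that is attained with free centers is also attained by a linear process with fixed centers.

A polynomial rate does not change if $m$ is multiplied by a constant. This theorem therefore does not say whether free centers are better than fixed centers *with the same separation*. For analytic targets the difference matters, because the constant appears in the exponent of the error.

We study this question through the *resolution* of the networks. This is the supremum of those $\sigma$ for which all functions with spectrum in the ball of radius $\sigma m$ are approximated with a relative error tending to zero. For fixed centers, finding the best resolution turns out to be equivalent to the sphere packing problem. Our main result is that free centers can exceed this limit.

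The lattice $E_8$, scaled to the prescribed separation, illustrates the results. Its Brillouin zone is the Voronoi cell of the reciprocal lattice.

- Centers on the lattice resolve the ball inscribed in the zone: $\sigma=3.14\ldots$
- The best fixed centers resolve the ball with the same volume as the zone: $\sigma=3.72\ldots$
- Centers that move exponentially little, depending on the target, resolve the circumscribed ball: $\sigma=4.44\ldots$

The mechanism behind the last statement is as follows. A lattice network with suitably oscillating coefficients is almost zero, even when the coefficients are very large. We call it a *carrier*. A tiny displacement of one of its centers produces a sizeable multiple of a derivative of the Gaussian. Each neuron then supplies $s+1$ functions instead of one, with no loss of separation.

Several earlier results are related to ours. Schlumprecht and Sivakumar [24], and Bailey with the same authors [1], recover bandlimited functions by increasingly flat Gaussians whose fixed centers generate a Riesz basis of exponentials. They do not optimize the centers for a given separation. The works [9, 12, 27] treat free centers, or free centers and widths, with the number of terms as the cost. Derivatives of the Gaussian are usually produced by letting centers collide [10], which separation forbids. Petersen and Middleton connected lattice sampling with packings of the *reciprocal* lattice [21], and studied the sampling of values and gradients [22].

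Our theorem on fixed centers combines Landau's density theorem [16] with the known idea that generic perturbations give nearly critical sampling sets [14, 20]. The carrier has two relatives in other subjects: the regular decompositions of zero used for tensor rank in [3], and the "lazy" regime of [5], in which a large output scale lets small changes of the parameters act linearly. As far as we know, neither the sharp constant for fixed separated centers nor the fact that free centers exceed it was known.

Section 2 states the results. The converse theorems are proved in Section 3, and the direct theorems in Section 4. In Section 5 we choose the lattices and deduce the corollaries.

## 2 Main Results

We write $|x|$ for the Euclidean norm, $B_t$ for the closed ball of radius $t$ about $0$, and $v_s$ for the volume of $B_1$ in $\mathbb R^s$. Targets are real valued. The symbols $\|f\|$ and $\operatorname{dist}$ refer to $L^2(\mathbb R^s)$, and $\|a\|$ is the $\ell^2$ norm of a sequence. Let $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$, and let $PW_t$ consist of those $f\in L^2(\mathbb R^s)$ for which $\hat f$ vanishes outside $B_t$. For a set $S$ of networks, put

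$$\mathcal E(t,S):=\sup\{\operatorname{dist}(f,S): f\in PW_t,\ \|f\|=1\}.$$

We allow separation to be measured in any norm. Let $K$ be a convex body, symmetric about $0$. A set $X$ is *$m$-separated* if the bodies $x+K/m$, $x\in X$, have disjoint interiors. The setting of [17] is $K=B_1$.

Let $\mathbb G_m$ be the set of all networks with $m$-separated centers. Let $\mathbb G(X)$ be the linear space of networks with centers in a given, possibly infinite, set $X$. Every linear space contained in $\mathbb G_m$ lies in some $\mathbb G(X)$ with $X$ $m$-separated, since a generic combination of two networks uses the centers of both.

Let $N_K(L)$ be the largest size of a $1$-separated subset of $[0,L]^s$, and put

$$D_K:=\lim_{L\to\infty}L^{-s}N_K(L),\qquad \sigma_*:=2\pi(D_K/v_s)^{1/s}.$$

For $K=B_1$ we have $D_K=\Delta_s/v_s$. Let $\kappa^2$ be the lowest Dirichlet eigenvalue of the Laplacian on $K$. For $K=B_1$, $\kappa$ is the first positive zero of the Bessel function $J_{s/2-1}$.

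Throughout, $m\ge1$. The letters $c,c_1,\dots$ stand for positive constants that may change from line to line. They may depend on $s$, $K$, the lattice, and the radii $\sigma,\tau,t$ under discussion, but never on $m$ or on the target.

We begin with fixed centers.

**Theorem 2.1**

(a) *If $\sigma>\sigma_*$, then $\mathcal E(\sigma m,\mathbb G(X))=1$ for every $m$ and every $m$-separated set $X$.*

(b) *If $0<\sigma<\sigma_*$, there is a periodic $1$-separated set $X$ such that*
$$\mathcal E(\sigma m,\mathbb G(X/m))\le c_1\exp(-cm^2).$$

For a lattice $\Lambda$, let $\Lambda^\circ=\{\gamma:\gamma\cdot\lambda\in2\pi\mathbb Z\text{ for all }\lambda\in\Lambda\}$ be the reciprocal lattice. The inradius and circumradius of its Voronoi cell are

$$r(\Lambda)=\tfrac12\min_{0\ne\gamma\in\Lambda^\circ}|\gamma|,\qquad R(\Lambda)=\max_{\theta\in\mathbb R^s}\ \min_{\gamma\in\Lambda^\circ}|\theta-\gamma|.$$

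The resolution of $\mathbb G(\Lambda/m)$ is $r(\Lambda)$, and $r(\Lambda)\le\Delta_s^{1/s}\sigma_*$ if $\Lambda$ is $1$-separated (see the remark in Section 4). Thus no lattice is optimal when $s\ge2$.

We turn to free centers. Let $\mathbb G_m(\Lambda,\eta)$ consist of the networks whose centers have the form $(\lambda+y_\lambda)/m$, with distinct $\lambda\in\Lambda$ and $|y_\lambda|\le\eta$. The following converse theorem limits what free centers can achieve.

**Theorem 2.2**

(a) *If $\sigma>\kappa$, then for every $f\in L^2(\mathbb R^s)$,*
$$\operatorname{dist}(f,PW_{\sigma m})\le\operatorname{dist}(f,\mathbb G_m)+c_1\exp(-cm^2)\|f\|.\tag{2.1}$$

(b) *For each lattice $\Lambda$ there is $\eta_0>0$ such that, for $\sigma>R(\Lambda)$, (2.1) holds with $\mathbb G_m(\Lambda,\eta_0)$ in place of $\mathbb G_m$.*

(c) *If $\sigma>(s+1)^{1/s}\sigma_*$, then $\mathcal E(\sigma m,\mathbb G_m)\ge c$ for all $m$.*

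Parts (a) and (b) follow quickly from known inequalities for exponential sums. Part (c) says that a free neuron is worth at most $s+1$ fixed ones, even when only a fixed small relative error is required. The corresponding direct theorem is our main result.

**Theorem 2.3** *Let $\Lambda$ be a lattice, and let*
$$0<\sigma<\rho(\Lambda):=\min\{R(\Lambda),\sqrt2\,r(\Lambda)\}.$$
*Then for $0<\eta\le1$, with constants independent of $\eta$,*
$$\mathcal E(\sigma m,\mathbb G_m(\Lambda,\eta))\le c_1\eta^{-1}\exp(-cm^2).\tag{2.2}$$
*If $\Lambda$ is $1$-separated, then also $\mathcal E(\sigma m,\mathbb G_m)\le c_1\exp(-cm^2)$.*

One may take $\eta=\exp(-cm^2/2)$ in (2.2), so exponentially small displacements suffice. If $R(\Lambda)\le\sqrt2\,r(\Lambda)$, Theorem 2.2(b) shows that the range of $\sigma$ in (2.2) cannot be enlarged beyond $\rho(\Lambda)$. This applies to $\mathbb Z^2$, the body-centered cubic lattice, $D_4$, $E_8$ and the Leech lattice.

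The resolution with free centers is
$$\nu_*:=\sup\{\sigma:\mathcal E(\sigma m,\mathbb G_m)\to0\text{ as }m\to\infty\}.$$

**Corollary 2.1** *We always have*
$$\sigma_*\le\nu_*\le\min\{\kappa,(s+1)^{1/s}\sigma_*\}.\tag{2.3}$$

(a) *If $s=1$ and $K=[-1,1]$, then $\nu_*=\sigma_*=\pi/2$.*

(b) *If $s=2$ and $K=[-1,1]^2$, then $\sigma_*=\sqrt\pi$ and $\nu_*=\pi/\sqrt2$.*

(c) *If $K=B_1$, then $\nu_*>\sigma_*$ for $2\le s\le8$ and for $s=24$, with the following bounds.*

| $s$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 24 |
|---|---|---|---|---|---|---|---|---|
| $\sigma_*$ | 1.90… | 2.18… | <2.64 | <2.94 | <3.24 | <3.54 | 3.72… | 8.15… |
| $\nu_*>$ | 2.22 | 2.72 | 3.14 | 3.14 | 3.62 | 3.84 | 4.44 | 8.88 |
| $\nu_*<$ | 2.41 | 3.15 | 3.84 | 4.21 | 4.48 | 4.76 | 4.91 | 9.33 |

For $K=B_1$, we have not determined $\nu_*$ exactly when $s\ge2$, and we do not know whether $\nu_*>\sigma_*$ in every such dimension. By (2.3), $\nu_*/\sigma_*\to1$ as $s\to\infty$.

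Finally, we state the consequences for smoothness classes. For an increasing function $\omega\ge1$, let $W$ consist of all $f$ with $(2\pi)^{-s}\int\omega(|\xi|)^2|\hat f(\xi)|^2d\xi\le1$. With $X$ ranging over the $m$-separated sets, the linear and nonlinear errors are

$$\mathcal L_m:=\inf_X\sup_{f\in W}\operatorname{dist}(f,\mathbb G(X)),\qquad \mathcal N_m:=\sup_{f\in W}\operatorname{dist}(f,\mathbb G_m).$$

**Corollary 2.2** *Let $\beta>0$, and let $\Lambda$ be a $1$-separated lattice.*

(a) *For the Sobolev class, $\omega(t)=(1+t^2)^{\beta/2}$,*
$$\lim_{m\to\infty} m^\beta\mathcal L_m=\sigma_*^{-\beta},\qquad \kappa^{-\beta}\le\liminf_{m\to\infty} m^\beta\mathcal N_m\le\limsup_{m\to\infty} m^\beta\mathcal N_m\le\rho(\Lambda)^{-\beta}.$$
*In particular, $\mathcal N_m/\mathcal L_m$ tends to $1$ if $K=[-1,1]$, and to $(2/\pi)^{\beta/2}$ if $K=[-1,1]^2$.*

(b) *For the analytic class, $\omega(t)=e^{\beta t}$,*
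$$\lim_{m\to\infty} m^{-1}\log\mathcal L_m=-\beta\sigma_*,\qquad\limsup_{m\to\infty} m^{-1}\log\mathcal N_m\le-\beta\rho(\Lambda).$$

Thus, in the dimensions of Corollary 2.1(c), free centers are exponentially better on the analytic class than any fixed centers with the same separation.

## 3 Proof of the converse theorems

### 3.1 Ideas behind the proof

Replacing $f(x)$ by $f(x/m)$ preserves relative errors. It turns $PW_{\sigma m}$ into $PW_\sigma$, and a network in $\mathbb G_m$ into a function $G*\mu$, where

$$\mu=\sum_{x\in X}a_x\delta_x,\qquad G(x)=(\sqrt\pi\,m)^{-s}e^{-|x|^2/m^2},\qquad\hat G(\xi)=e^{-m^2|\xi|^2/4},$$

and $X$ is $1$-separated. We use this scale in Sections 3 and 4.

Since $\hat G$ decreases steeply, a network is governed by the lowest frequencies at which $\hat\mu$ is not negligible. In Section 3.2 we show that $\hat\mu$ cannot be negligible on a ball of radius greater than $\kappa$. This gives (2.1), and it reduces Theorem 2.1(a) to Landau's theorem.

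Theorem 2.2(c) is a count of parameters in the spirit of Warren [26]. The difficulty is to make the count independent of $m$, although the coefficients may be exponentially large in $m^2$. In Section 3.3 we do this by using the degree of an algebraic variety, which is unaffected by multiplication by $\hat G$.

### 3.2 Coefficient inequalities

The first case of (b) below is a form of the Narcowich–Ward estimate [19] with an explicit exponent.

**Proposition 3.1** *Let $\mu=\sum_{x\in X}a_x\delta_x$ be a finite sum.*

(a) *If the points of $X$ are at mutual distances at least $h>0$, and $t\ge0$, then*
$$\int_{|\xi|>t}|\hat G\hat\mu|^2d\xi\le c\,e^{-m^2t^2/2}\|a\|^2,\tag{3.1}$$
*where $c$ depends only on $s,h,t$.*

(b) *Suppose either that $X$ is $1$-separated and $t>\kappa$, or that $X=\{\lambda+y_\lambda:\lambda\in\Lambda\}$ with $|y_\lambda|\le\eta_0$ and $t=R(\Lambda)$, where $\eta_0=\eta_0(\Lambda)$ is small enough. Then*
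$$\|a\|\le c\,e^{m^2t^2/4}\|G*\mu\|.\tag{3.2}$$

*Proof.* (a) Take a smooth $\varphi\ge0$ with integral $1$, supported so near $0$ that its translates by $X$ have disjoint supports and $|\hat\varphi|\ge1/2$ on $[0,1]^s$. Then $\|\varphi*\mu\|=\|\varphi\|\|a\|$, so $\int_{[0,1]^s}|\hat\mu|^2\le c\|a\|^2$. This holds for complex coefficients too, and hence, by modulation, on every unit cube. For $|\xi|>t$ we have
$$\hat G(\xi)^2\le e^{-m^2t^2/2}e^{-(|\xi|^2-t^2)/2}.$$
Summing over unit cubes gives (3.1).

(b) It suffices to prove that $\|a\|^2\le c\int_{B_t}|\hat\mu|^2$.

In the first case this is the multidimensional Ingham inequality (cf. [15, Chapter 8]), whose proof we recall. Choose a smooth $\varphi$, supported in the interior of $K$, with $\|\varphi\|=1$ and $\|\nabla\varphi\|<t$. Its translates by $X$ have disjoint supports, so
$$(t^2-\|\nabla\varphi\|^2)\|a\|^2=(2\pi)^{-s}\int(t^2-|\xi|^2)|\hat\varphi\hat\mu|^2d\xi\le c\int_{B_t}|\hat\mu|^2d\xi.$$

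In the second case we argue as in [8]. The Voronoi cell $\Omega$ of $\Lambda^\circ$ lies in $B_t$, and the functions $e^{-i\lambda\cdot\xi}$, $\lambda\in\Lambda$, are orthogonal on $\Omega$. Expanding $e^{-iy_\lambda\cdot\xi}-1$ in monomials gives
$$\Big\|\hat\mu-\sum_\lambda a_\lambda e^{-i\lambda\cdot\xi}\Big\|_{L^2(\Omega)}\le(e^{st\eta_0}-1)|\Omega|^{1/2}\|a\|.$$
The unperturbed sum has norm $|\Omega|^{1/2}\|a\|$. We choose $\eta_0$ so that $e^{st\eta_0}\le3/2$ and so that $4\eta_0$ is less than the minimal distance of $\Lambda$. □

By (3.1) with $t=0$, the series $G*\mu$ converges in $L^2$ for every $a\in\ell^2(X)$. Its sum is a limit of finite subnetworks, and (3.1) remains valid for it.

### 3.3 Covering numbers for exponential sums

**Proposition 3.2** *Let $n\ge1$ and $1\le N\le n^s$ be integers. Let $A\subset\mathbb Z^s\cap[-n,n]^s$ have $M\ge1$ elements, and let $U:\mathbb C^A\to\mathbb C^M$ be linear and invertible. Let $\Sigma$ be the set of those vectors*
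$$U\Big(\Big(\sum_{k=1}^Na_ke^{-ij\cdot x_k}\Big)_{j\in A}\Big),\qquad a_k\in\mathbb R,\ x_k\in\mathbb R^s,$$
*that lie in $\mathbb R^M$ and have length at most $2$. For $0<\epsilon\le1$, the set $\Sigma$ can be covered by at most*
$$12^M\,\frac{(s!\,(2n)^s)^N}{N!}\,\epsilon^{-(s+1)N}$$
*balls of radius $2\epsilon$.*

The bound does not depend on $U$. For its proof we need a covering estimate for the real points of a variety.

**Lemma 3.1** *Let $Z\subset\mathbb C^M$ be an irreducible algebraic variety of dimension $d\ge1$, and let $0<\epsilon\le1$. The real points of $Z$ of length at most $2$ can be covered by at most $12^M(\deg Z)\epsilon^{-d}$ balls of radius $2\epsilon$.*

*Proof.* Consider $P$ such points at mutual distances at least $2\epsilon$. The open complex balls of radius $\epsilon$ about them are disjoint and lie in
$$T=\{z:|\operatorname{Re}z|\le3,\ |\operatorname{Im}z|\le\epsilon\}.$$
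By Lelong's inequality [4, §15], the part of $Z$ in each ball has $2d$-dimensional volume at least $\pi^d\epsilon^{2d}/d!$.

By Wirtinger's theorem [4, §14], the volume of $Z\cap T$ is the sum of the volumes of its projections to the $\binom Md$ coordinate planes of complex dimension $d$, counted with multiplicity. The multiplicity is at most $\deg Z$ almost everywhere, and each projection of $T$ has volume $v_d^2(3\epsilon)^d$. Also,
$$v_d^2\,d!/\pi^d=d!/\Gamma(d/2+1)^2\le2^d.$$
Therefore $P\le2^M6^d(\deg Z)\epsilon^{-d}$. A maximal family of such points gives the covering. □

*Proof of Proposition 3.2.* We use three standard properties of the degree of an affine variety [13]. It is multiplicative under Cartesian products. It does not increase on passing to the closure of a linear image. It bounds the size of every finite intersection with an affine subspace.

Let $Y$ be the closure of the set of vectors $(az^j)_{j\in\{0,\dots,2n\}^s}$, where $a\in\mathbb C$ and $z\in\mathbb C^s$. This is the cone over the Segre–Veronese embedding of $(\mathbb P^1)^s$ of multidegree $(2n,\dots,2n)$. It is irreducible, of dimension $s+1$ and degree $s!\,(2n)^s$. Let $S(y_1,\dots,y_N)=y_1+\dots+y_N$, and let $Z_0$ be the closure of $S(Y^N)$.

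Choose $a_k=1$ and distinct points $z_k\in\{1,\dots,n\}^s$. By tensor product Hermite interpolation, the values and first partial derivatives at these points are independent functionals on polynomials of coordinatewise degree at most $2n$. Hence the map $(a,z)\mapsto(\sum_ka_kz_k^j)_j$ has injective differential there. It follows that
$$\dim Z_0=(s+1)N=\dim Y^N.$$

Consequently, the fiber of $S:Y^N\to Z_0$ over a generic point is finite and nonempty, and consists of tuples with distinct entries. It is invariant under permutations, so it has at least $N!$ elements. A generic affine subspace $H$ of codimension $\dim Z_0$ meets $Z_0$ in $\deg Z_0$ such points. Counting the points of $S^{-1}(H)\cap Y^N$, we obtain
$$N!\,\deg Z_0\le(\deg Y)^N.$$

A shift of all exponents by $(n,\dots,n)$ can be absorbed into the coefficients $a_k$. Thus $\Sigma$ lies in the closure of a linear image of $Z_0$. We apply Lemma 3.1 to this closure. □

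### 3.4 Proof of Theorems 2.1(a) and 2.2

We use Landau's theorem [16] in the following form. Suppose that $X$ is uniformly discrete and that $\|F\|^2\le C\sum_{x\in X}|F(x)|^2$ for all $F\in PW_\sigma$. Then
$$\liminf_{L\to\infty}L^{-s}\,\#(X\cap[0,L]^s)\ge v_s\sigma^s/(2\pi)^s.$$
The hypothesis for real $F$ implies the usual one for complex $F$, because $B_\sigma$ is symmetric.

*Proof of Theorem 2.1(a).* Suppose that the worst relative error is $\epsilon<1$. Let $P$ be the orthogonal projection onto the closed span of $\{G(\cdot-x):x\in X\}$. Since $\langle f,G*\mu\rangle=\sum a_x(G*f)(x)$, (3.2) gives
$$(1-\epsilon^2)\|f\|^2\le\|Pf\|^2\le C_m\sum_{x\in X}|(G*f)(x)|^2,\qquad f\in PW_\sigma,$$
with a constant $C_m$ depending on $m$. The map $f\mapsto G*f$ is a bijection of $PW_\sigma$, and $\|G*f\|\le\|f\|$. Landau's theorem now yields $v_s\sigma^s/(2\pi)^s\le D_K$, that is, $\sigma\le\sigma_*$. □

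*Proof of Theorem 2.2.* For (a), choose $\kappa<t<\sigma$. For (b), take $t=R(\Lambda)$. By (3.1) and (3.2), every network $g$ in question satisfies
$$\operatorname{dist}(g,PW_\sigma)\le c\,e^{-m^2(\sigma^2-t^2)/4}\|g\|.$$
In approximating $f$, only networks with $\|g\|\le2\|f\|$ need to be considered. This proves (a) and (b).

For (c), choose $\tau<\sigma$ and $0<b<1/4$ such that
$$\vartheta:=\frac{(s+1)(1+5b)^sD_K}{v_s\tau^s/(2\pi)^s}<1.$$
Fix $m$, and let $\epsilon>\mathcal E(\sigma m,\mathbb G_m)$. We must bound $\epsilon$ from below, and may assume that $\epsilon_1:=2^s\epsilon\le1$. Below, $L\to\infty$, and the symbols $O$ and $o$ may depend on $m$.

Let $\mathcal T$ be the space of real trigonometric polynomials with period $L$ in each variable and frequencies in $B_\tau$, with the norm of $L^2([0,L]^s)$. Its dimension is $M\sim v_s\tau^sL^s/(2\pi)^s$. Put
$$N=\lfloor(1+5b)^sD_KL^s\rfloor,$$
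so that $(s+1)N/M\to\vartheta$.

Choose a smooth $w\ge0$, supported in $[-b,1+b]^s$, whose integer translates sum to $1$. Choose a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on this cube and supported in $[-2b,1+2b]^s$.

Let $T$ lie in the unit ball of $\mathcal T$, and put $f=w(\cdot/L)T$. Then $\|f\|\le1$, and the periodization of $f$ is $T$. The Fourier coefficients of $T$ have bounded $\ell^1$ norm and $\hat w$ decays rapidly, so $\operatorname{dist}(f,PW_\sigma)=o(1)$, uniformly in $T$. Hence, for large $L$, there is a network $g=G*\mu$ with $1$-separated centers and $\|f-g\|\le\epsilon$. By (3.2), $\|a\|=O(1)$.

For large $L$, the network $g_1=G*(\chi(\cdot/L)\mu)$ has at most $N$ neurons. Moreover,
$$|g_1(x)-\chi(x/L)g(x)|\le\frac cL\sum_y|a_y|\,|x-y|\,G(x-y).$$
By the Schwarz inequality and separation, the right side has $L^2$ norm $O(1/L)$. Since $\chi(\cdot/L)f=f$, we get $\|f-g_1\|\le\epsilon+o(1)$.

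We now periodize. The cube $[-L,2L]^s$ consists of $3^s$ period cells. On the remaining cells $f$ vanishes, and the norms of $g_1$ on them add up to $o(1)$, because they are at distance at least $L/2$ from its centers. So the periodization of $g_1$ is within $3^{s/2}\epsilon+o(1)\le\epsilon_1$ of $T$. The same is true of its orthogonal projection onto $\mathcal T$. That projection has Fourier coefficients of the form
$$L^{-s}\hat G(2\pi j/L)\sum_{k=1}^Na'_k\,e^{-2\pi i\,j\cdot x_k/L},\qquad|2\pi j/L|\le\tau.$$

Identify $\mathcal T$ isometrically with $\mathbb R^M$. We have shown that its unit ball lies within distance $\epsilon_1$ of a set $\Sigma$ as in Proposition 3.2, with $n\le cL$. The factors $\hat G(2\pi j/L)$ enter only through $U$. Since $N!\ge(N/e)^N$, $n^s\le cN$ and $N\le M$, the unit ball is covered by at most $c^M\epsilon_1^{-(s+1)N}$ balls of radius $3\epsilon_1$, where $c$ does not depend on $m$. A comparison of volumes gives
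$$1\le(3c)^M\epsilon_1^{M-(s+1)N}.$$
Taking $M$-th roots and letting $L\to\infty$, we obtain $\epsilon_1^{1-\vartheta}\ge1/(3c)$. □

## 4 Proof of the direct theorems

For $f\in PW_\sigma$, define $u\in PW_\sigma$ by $G*u=f$. It is enough to match $\hat u$ on a slightly larger ball.

**Lemma 4.1** *Let $\sigma<\tau$, let $X$ be as in Proposition 3.1(a), and let $\mu=\sum_{x\in X}a_x\delta_x$. If $\|a\|\le Q\|u\|$ and $\hat\mu=\hat u$ almost everywhere on $B_\tau$, then*
$$\|f-G*\mu\|\le cQ\,e^{-m^2(\tau^2-\sigma^2)/4}\|f\|.$$

*Proof.* The Fourier transform of $G*\mu-f$ vanishes on $B_\tau$ and equals $\hat G\hat\mu$ elsewhere. We use (3.1) and the bound $\|u\|\le e^{m^2\sigma^2/4}\|f\|$. □

*Proof of Theorem 2.1(b).* Choose $\sigma<\tau<\sigma_*$, and $q>1$ with $v_s\tau^s/(2\pi)^s<q^{-2s}D_K$. Let
$$A=\{j\in\mathbb Z^s:|2\pi j/L|\le\tau+\pi\sqrt s/L\}.$$
If $L$ is large, the cube $[0,L/q^2]^s$ contains a $1$-separated set of $\#A$ points. Dilate it by $q$ to obtain a set $Y$. For large $L$, the set $X=Y+L\mathbb Z^s$ is $1$-separated, and it remains so under small changes of $Y$. We fix such an $L$.

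The determinant of $(e^{-2\pi i\,j\cdot y/L})_{j\in A,\,y\in Y}$ is a real analytic function of the points of $Y$. It is not identically zero, because distinct exponentials are linearly independent. After a small change of $Y$, the matrix is therefore invertible.

The Fourier transforms of measures on $X$ with complex square summable coefficients are the functions $\sum_{y\in Y}e^{-iy\cdot\xi}p_y(\xi)$, where the $p_y$ are arbitrary locally square integrable functions of period $2\pi/L$. For $\theta\in[-\pi/L,\pi/L)^s$, determine $p_y(\theta)$ from
$$\sum_{y\in Y}e^{-2\pi i\,j\cdot y/L}\,e^{-iy\cdot\theta}p_y(\theta)=\hat u(\theta+2\pi j/L),\qquad j\in A.$$
The resulting measure satisfies $\hat\mu=\hat u$ on $B_\tau$ and $\|a\|\le c\|u\|$. Its real part has the same properties, since $u$ is real. Lemma 4.1 completes the proof. □

**Remark.** Let $|\Lambda|$ denote the covolume of a lattice $\Lambda$. If $\sigma<\tau<r(\Lambda)$, Poisson's formula shows that $\mu=|\Lambda|\sum u(\lambda)\delta_\lambda$ satisfies the hypotheses of Lemma 4.1. If $\sigma>r(\Lambda)$, take a shortest nonzero $\gamma\in\Lambda^\circ$ and a nonzero $\psi\in PW_{\sigma-r(\Lambda)}$. The function $\psi(x)\sin(\gamma\cdot x/2)$ vanishes on $\Lambda$ and equals $G*f$ for some $f\in PW_\sigma$. This $f$ is orthogonal to all networks with centers in $\Lambda$. So the resolution of $\Lambda$ is $r(\Lambda)$. The balls of this radius about the points of $\Lambda^\circ$ form a packing. Hence $v_sr(\Lambda)^s\le\Delta_s(2\pi)^s/|\Lambda|$, which gives $r(\Lambda)\le\Delta_s^{1/s}\sigma_*$ for $1$-separated $\Lambda$.

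The next proposition is the main step for free centers. The Gaussian plays no role in it.

**Proposition 4.1** *Let $0<\tau<\rho(\Lambda)$. There are $\eta_1,c>0$ with the following property. For every real Schwartz function $u$ and every $0<\eta\le\eta_1$, there is a real measure $\mu=\sum_{\lambda\in\Lambda}a_\lambda\delta_{\lambda+y_\lambda}$ such that*
$$|y_\lambda|\le\eta,\qquad\|a\|\le c\,\eta^{-1}\|u\|,\qquad\hat\mu=\hat u\ \text{ on }B_\tau.$$

The proof needs two lemmas, one for each term in the definition of $\rho(\Lambda)$. The first is a sampling formula with values and gradients. For $z=(\alpha,y)\in\mathbb C\times\mathbb C^s$, write
$$[z]_\xi:=\alpha-i\,\xi\cdot y.$$

**Lemma 4.2** *If $\tau<\sqrt2\,r(\Lambda)$, there is a Schwartz function $k:\mathbb R^s\to\mathbb R\times\mathbb R^s$ such that*
$$e^{-i\xi\cdot x}=\sum_{\lambda\in\Lambda}[k(\lambda-x)]_\xi\,e^{-i\xi\cdot\lambda},\qquad x\in\mathbb R^s,\ \xi\in B_\tau.\tag{4.1}$$

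*Proof.* By Poisson's formula, the right side of (4.1) equals
$$e^{-i\xi\cdot x}\,|\Lambda|^{-1}\sum_{\gamma\in\Lambda^\circ}[\hat k(\xi+\gamma)]_\xi\,e^{-i\gamma\cdot x}.$$
Thus it suffices to find affine functions $\ell_\zeta(\xi)=|\Lambda|^{-1}[\hat k(\zeta)]_\xi$, with coefficients smooth and compactly supported in $\zeta$, such that for all $\xi\in(\zeta+\Lambda^\circ)\cap B_\tau$,
$$\ell_\zeta(\xi)=1\ \text{ if }\xi=\zeta,\qquad\ell_\zeta(\xi)=0\ \text{ if }\xi\ne\zeta.\tag{4.2}$$

Two distinct points $\xi,\xi'$ of $(\zeta+\Lambda^\circ)\cap B_\tau$ satisfy
$$2\,\xi\cdot\xi'=|\xi|^2+|\xi'|^2-|\xi-\xi'|^2\le2\tau^2-4r(\Lambda)^2<0.$$
As in Rankin's bound [23], this forces the points to be affinely independent. Otherwise some vector $p$ would be a convex combination of each of two disjoint subfamilies, and then $p\cdot p<0$.

Fix $\zeta_0\in B_\tau$, and let $\Gamma=\{\gamma\in\Lambda^\circ:\zeta_0+\gamma\in B_\tau\}$. There is an affine function $\ell$ equal to $1$ at $0$ and to $0$ on $\Gamma\setminus\{0\}$. Since $B_\tau$ is closed, for $\zeta$ near $\zeta_0$ the relation $\zeta+\gamma\in B_\tau$, $\gamma\in\Lambda^\circ$, implies $\gamma\in\Gamma$. So $\ell(\xi-\zeta)$ satisfies (4.2) for all such $\zeta$.

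Cover $B_\tau$ by finitely many of these neighborhoods, with corresponding functions $\ell^{(j)}$. Take smooth functions $\phi_j$, compactly supported in them, whose sum is $1$ on $B_\tau$. Then
$$\ell_\zeta(\xi)=\sum_j\phi_j(\zeta)\,\ell^{(j)}(\xi-\zeta)$$
satisfies (4.2) for every $\zeta\in\mathbb R^s$.

Finally, conjugating (4.1) and replacing $\xi$ by $-\xi$ shows that $\bar k$ also satisfies it. We replace $k$ by its real part. □

The second lemma constructs the carrier. Its envelope follows the size of $u$, which keeps its coefficients square summable.

**Lemma 4.3** *Let $\tau<R(\Lambda)$, and let $k$ be a fixed Schwartz function. For every nonzero real Schwartz function $u$, there is a summable sequence of nonzero real numbers $b_\lambda$, $\lambda\in\Lambda$, such that*
$$\sum_\lambda b_\lambda e^{-i\xi\cdot\lambda}=0,\qquad\xi\in B_\tau,\tag{4.3}$$
*and, with constants independent of $u$,*
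$$\|b\|\le c\|u\|,\qquad|(k*u)(\lambda)|\le c|b_\lambda|,\qquad|b_\lambda|\le c(1+|\lambda-\lambda'|)^{s+1}|b_{\lambda'}|.\tag{4.4}$$

*Proof.* The points $\theta$ that have an odd multiple in $\Lambda^\circ$ are dense. Choose one whose distance from $\Lambda^\circ$ exceeds $\tau+\tau_0$ for some $\tau_0>0$. The numbers $\cos(\theta\cdot\lambda)$, $\lambda\in\Lambda$, take finitely many values, none of which is zero.

Let $\psi\ne0$ be a Schwartz function with $\hat\psi$ supported in $B_{\tau_0/2}$. Put
$$\phi=|\psi|^2*(1+|\cdot|)^{-s-1},\qquad w=\phi*|u|,\qquad b_\lambda=w(\lambda)\cos(\theta\cdot\lambda).$$
The function $\phi$ lies between two positive multiples of $(1+|x|)^{-s-1}$. Hence $w$ is positive and integrable, and
$$\|w\|\le c\|u\|,\qquad|k*u|\le cw,\qquad w(x)\le c(1+|x-x'|)^{s+1}w(x').$$
The last inequality bounds the lattice sums of $w$ and $w^2$ by constant multiples of their integrals. This proves summability and (4.4).

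Since $\hat w$ is supported in $B_{\tau_0}$, Poisson's formula shows that the sum in (4.3) is supported in $\pm\theta+\Lambda^\circ+B_{\tau_0}$. This set does not meet $B_\tau$. □

*Proof of Proposition 4.1.* We may assume that $u\ne0$. Take $k$ and $b$ from Lemmas 4.2 and 4.3. For a bounded sequence $z=(z_\lambda)$, where $z_\lambda=(\alpha_\lambda,y_\lambda)\in\mathbb R\times\mathbb R^s$, consider the perturbed carrier
$$\mu_z=\sum_\lambda b_\lambda(1+\alpha_\lambda)\delta_{\lambda+y_\lambda}.$$

We first separate the part of $\hat\mu_z$ that is linear in $z$. Put
$$\Theta(x;\alpha,y)=(1+\alpha)\big(k(x-y)-k(x)\big)+(y\cdot\nabla)k(x).$$
Apply (4.1) at $x=\lambda+y$ and at $x=\lambda$, and also differentiate it at $x=\lambda$ in the direction $y$. For $\xi\in B_\tau$, this gives
$$(1+\alpha)e^{-i\xi\cdot(\lambda+y)}=\big(1+[(\alpha,y)]_\xi\big)e^{-i\xi\cdot\lambda}+\sum_{\lambda'\in\Lambda}[\Theta(\lambda'-\lambda;\alpha,y)]_\xi\,e^{-i\xi\cdot\lambda'}.$$
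We take $(\alpha,y)=z_\lambda$, multiply by $b_\lambda$, and sum over $\lambda$. All sums converge absolutely. The unperturbed carrier drops out by (4.3), leaving
$$\hat\mu_z(\xi)=\sum_\lambda b_\lambda\,[(z+\mathcal Rz)_\lambda]_\xi\,e^{-i\xi\cdot\lambda},\qquad\xi\in B_\tau,\tag{4.5}$$
where
$$(\mathcal Rz)_{\lambda'}:=\sum_\lambda\frac{b_\lambda}{b_{\lambda'}}\,\Theta(\lambda'-\lambda;z_\lambda).$$

On the other hand, integrating (4.1) against $u$ gives
$$\hat u(\xi)=\sum_\lambda b_\lambda\,[h_\lambda]_\xi\,e^{-i\xi\cdot\lambda},\qquad\xi\in B_\tau,\tag{4.6}$$
where $h_\lambda=(k*u)(\lambda)/b_\lambda$. By (4.4), $\sup_\lambda|h_\lambda|\le C_0$, with $C_0$ independent of $u$.

The function $\Theta$ and its first derivatives in $(\alpha,y)$ vanish at $(\alpha,y)=0$. Since $k$ is a Schwartz function, these derivatives are bounded by $c\eta(1+|x|)^{-2s-2}$ when $|(\alpha,y)|\le\eta\le1$. Hence $\mathcal R0=0$. By the last inequality in (4.4), the Lipschitz constant of $\mathcal R$ on the closed ball of radius $\eta$ in $\ell^\infty(\Lambda;\mathbb R^{s+1})$ is at most
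$$c\,\eta\sum_{\lambda\in\Lambda}(1+|\lambda|)^{-s-1}.$$
This is at most $1/2$ for $\eta\le\eta_1$, where $\eta_1$ does not depend on $u$.

It follows that
$$z\mapsto\frac{\eta}{2C_0}\,h-\mathcal Rz$$
maps this ball into itself and is a contraction. Let $z$ be its fixed point, and put $\mu=(2C_0/\eta)\mu_z$. By (4.5) and (4.6), $\hat\mu=\hat u$ on $B_\tau$. Also $|y_\lambda|\le\eta$, and
$$\|a\|\le4C_0\eta^{-1}\|b\|\le c\,\eta^{-1}\|u\|.\qquad\square$$

*Proof of Theorem 2.3.* Choose $\sigma<\tau<\rho(\Lambda)$. The classes $\mathbb G_m(\Lambda,\eta)$ increase with $\eta$, so we may assume that $\eta\le\min\{\eta_0,\eta_1\}$. The displaced centers are then uniformly separated. Schwartz functions are dense in $PW_\sigma$, so we may also assume that $f$, and hence $u$, is a Schwartz function. Proposition 4.1 and Lemma 4.1, with $Q=c/\eta$, give (2.2).

If $\Lambda$ is $1$-separated, choose $q>1$ with $\sigma<\rho(\Lambda)/q=\rho(q\Lambda)$. For a small fixed $\eta$, we have $\mathbb G_m(q\Lambda,\eta)\subset\mathbb G_m$. The last assertion follows from (2.2) for $q\Lambda$. □

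## 5 A choice of lattices

*Proof of Corollary 2.1.* If $\kappa<\sigma'<\sigma$, apply (2.1), with $\sigma'$ in place of $\sigma$, to a function with spectrum in $B_{\sigma m}\setminus B_{\sigma'm}$. This shows that
$$\mathcal E(\sigma m,\mathbb G_m)\to1,\qquad\sigma>\kappa.\tag{5.1}$$
Together with Theorems 2.1(b) and 2.2(c), this proves (2.3).

For $K=[-1,1]^s$, we have $D_K=2^{-s}$ and $\kappa=\pi\sqrt s/2$. The lattice $2\mathbb Z^s$ is $1$-separated, with $r=\pi/2$ and $R=\kappa$. Hence $\rho(2\mathbb Z^s)=\kappa$ for $s=1,2$. Theorem 2.3 now gives (a) and (b).

For (c), let $\Gamma$ be a lattice with minimal distance $\ell$ and covering radius $\varrho$, and let its dual $\Gamma^*$ have minimal distance $\ell_*$. The lattice $\Lambda=(2/\ell_*)\Gamma^*$ is $1$-separated, and $\Lambda^\circ=\pi\ell_*\Gamma$. Thus
$$r(\Lambda)=\pi\ell\ell_*/2,\qquad R(\Lambda)=\pi\ell_*\varrho.$$
We use the following data from [7, Chapter 4].

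| $\Gamma$ | $\mathbb Z^2$ | $D_3$ | $D_4$ | $D_5$ | $E_6$ | $E_7$ | $E_8$ | Leech |
|---|---|---|---|---|---|---|---|---|
| $\ell^2$ | 1 | 2 | 2 | 2 | 2 | 2 | 2 | 4 |
| $\ell_*^2$ | 1 | 3/4 | 1 | 1 | 4/3 | 3/2 | 2 | 4 |
| $\varrho^2$ | 1/2 | 1 | 1 | 5/4 | 4/3 | 3/2 | 1 | 2 |

In each case $\varrho^2\ge\ell^2/2$, so Theorem 2.3 gives
$$\nu_*\ge\rho(\Lambda)=\pi\ell\ell_*/\sqrt2.$$

For $s=2,3,8,24$, the values of $D_K$ are $1/(2\sqrt3)$, $1/(4\sqrt2)$, $1/16$ and $1$, by [7, Chapter 1], [11], [25] and [6], respectively. For $4\le s\le7$, we use Blichfeldt's bound $\Delta_s\le(s+2)2^{-(s+2)/2}$ [2]. Substitution in the definition of $\sigma_*$ and in (2.3) gives the remaining entries of the table in (c). □

*Proof of Corollary 2.2.* Let $S$ be $\mathbb G_m$ or $\mathbb G(X)$. The class $W$ contains the ball of radius $1/\omega(t)$ in $PW_t$. Every $f\in W$ satisfies $\|f\|\le1$ and $\operatorname{dist}(f,PW_t)\le1/\omega(t)$. Therefore
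$$\frac{\mathcal E(t,S)}{\omega(t)}\le\sup_{f\in W}\operatorname{dist}(f,S)\le\frac1{\omega(t)}+\mathcal E(t,S).$$
Take $t=\sigma m$, and note that $\omega(\sigma m)\exp(-cm^2)\to0$ for both weights. The statements about $\mathcal L_m$ follow from Theorem 2.1 on letting $\sigma$ tend to $\sigma_*$ from either side. The upper bounds for $\mathcal N_m$ follow from Theorem 2.3, and the lower bound from (5.1). The two limits of $\mathcal N_m/\mathcal L_m$ follow from $\rho(2\mathbb Z^s)=\kappa$ for $s=1,2$. □

## References

[1] B. A. Bailey, Th. Schlumprecht and N. Sivakumar, *Nonuniform sampling and recovery of multidimensional bandlimited functions by Gaussian radial-basis functions,* J. Fourier Anal. Appl., **17** (2011), 519–533.

[2] H. F. Blichfeldt, *The minimum value of quadratic forms, and the closest packing of spheres,* Math. Ann., **101** (1929), 605–608.

[3] J. Buczyński and M. Michałek, *The asymptotics of maximal rank of three-way tensors,* arXiv:2611.34052.

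[4] E. M. Chirka, "Complex analytic sets", Kluwer, Dordrecht, 1989.

[5] L. Chizat, E. Oyallon and F. Bach, *On lazy training in differentiable programming,* Advances in Neural Information Processing Systems, **32** (2019).

[6] H. Cohn, A. Kumar, S. D. Miller, D. Radchenko and M. Viazovska, *The sphere packing problem in dimension 24,* Ann. of Math., **185** (2017), 1017–1033.

[7] J. H. Conway and N. J. A. Sloane, "Sphere packings, lattices and groups", third edition, Springer, New York, 1999.

[8] R. J. Duffin and J. J. Eachus, *Some notes on an expansion theorem of Paley and Wiener,* Bull. Amer. Math. Soc., **48** (1942), 850–855.

[9] T. Erdélyi, *Bernstein-type inequalities for linear combinations of shifted Gaussians,* Bull. London Math. Soc., **38** (2006), 124–138.

[10] D. Fernández and E. Zuazua, *Adaptive Gaussian approximation of elliptic problems,* arXiv:2612.04331.

[11] T. C. Hales, *A proof of the Kepler conjecture,* Ann. of Math., **162** (2005), 1065–1185.

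[12] T. Hangelbroek and A. Ron, *Nonlinear approximation using Gaussian kernels,* J. Funct. Anal., **259** (2010), 203–219.

[13] J. Heintz, *Definability and fast quantifier elimination in algebraically closed fields,* Theoret. Comput. Sci., **24** (1983), 239–277.

[14] M. N. Kolountzakis, *Multiple lattice tiles and Riesz bases of exponentials,* Proc. Amer. Math. Soc., **143** (2015), 741–747.

[15] V. Komornik and P. Loreti, "Fourier series in control theory", Springer, New York, 2005.

[16] H. J. Landau, *Necessary density conditions for sampling and interpolation of certain entire functions,* Acta Math., **117** (1967), 37–52.

[17] H. N. Mhaskar, *When is approximation by Gaussian networks necessarily a linear process?,* Neural Networks, **17** (2004), 989–1001.

[18] H. N. Mhaskar and T. Poggio, *Deep vs. shallow networks: an approximation theory perspective,* Anal. Appl., **14** (2016), 829–848.

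[19] F. J. Narcowich and J. D. Ward, *Norm estimates for the inverses of a general class of scattered-data radial-function interpolation matrices,* J. Approx. Theory, **69** (1992), 84–109.

[20] A. Olevskii and A. Ulanovskii, *Universal sampling and interpolation of band-limited signals,* Geom. Funct. Anal., **18** (2008), 1029–1052.

[21] D. P. Petersen and D. Middleton, *Sampling and reconstruction of wave-number-limited functions in N-dimensional Euclidean spaces,* Information and Control, **5** (1962), 279–323.

[22] D. P. Petersen and D. Middleton, *Reconstruction of multidimensional stochastic fields from discrete measurements of amplitude and gradient,* Information and Control, **7** (1964), 445–476.

[23] R. A. Rankin, *The closest packing of spherical caps in n dimensions,* Proc. Glasgow Math. Assoc., **2** (1955), 139–144.

[24] Th. Schlumprecht and N. Sivakumar, *On the sampling and recovery of bandlimited functions via scattered translates of the Gaussian,* J. Approx. Theory, **159** (2009), 128–153.

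[25] M. Viazovska, *The sphere packing problem in dimension 8,* Ann. of Math., **185** (2017), 991–1015.

[26] H. E. Warren, *Lower bounds for approximation by nonlinear manifolds,* Trans. Amer. Math. Soc., **133** (1968), 167–178.

[27] *Sharp Gaussian approximation on the line,* preprint, arXiv:2612.31705.
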